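# Optimal Path-Space Rates for Diffusion Processes on Implicit Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A point cloud sampled from an unknown $d$-dimensional manifold can be used to simulate diffusions on that manifold. Kawasaki-Borruat et al. do so with an ambient stochastic differential equation built from a graph Laplacian and its carré-du-champ, and state convergence in law without a rate. We show that, with $N$ samples and radius $\epsilon$, their process has pathwise error $O(\epsilon+\log^3N/(N\epsilon^{d+1}))$ for $d\ge2$, and that the term $\epsilon$ cannot be improved. We then construct a higher-order process from the same carré-du-champ. Over manifolds with $C^k$ bounds, $k\ge2$, its Wasserstein error on path space is $O((\log N/N)^{k/d})$, and its generator converges in the norm resolvent sense at the same rate. We prove that no estimator has a better path-space rate, even by a logarithm. The main tool is a stability theorem: among manifolds with reach bounded below, the law of Brownian motion with drift is Lipschitz in the Hausdorff distance.

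## 1 Introduction

Langevin samplers and generative models run stochastic differential equations (SDEs), often on a manifold $\mathcal M\subset\mathbb R^n$ that is known only through samples $X_N=\{x_i\}_{i=1}^N$. The basic process is Brownian motion with a drift $b$, generated by
$$L=\tfrac12\Delta_{\mathcal M}+\langle b,\nabla_{\mathcal M}\rangle. \tag{1}$$
Kawasaki-Borruat, Grotehans, Vandergheynst and Gosztolai [19] approximate it by an *Implicit Manifold-valued Diffusion* (IMD). This is an SDE in $\mathbb R^n$ whose drift and covariance are read off a graph Laplacian at the nearest data point. Their main result [19, Theorem 2] states that the generators converge in the strong resolvent sense and that the paths converge in law. Neither statement has a rate. Their discretization result also assumes coefficients that are Lipschitz uniformly in $N$, whereas nearest-neighbour coefficients are discontinuous.

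Here we ask how accurate the IMD is, and how accurate any method can be. The difficulty is that the coefficients of the SDE are much harder to estimate than its paths. The graph drift has fluctuations of order $(N\epsilon^{d+2})^{-1/2}$. The true drift contains the mean curvature, which cannot be estimated uniformly consistently under $C^2$ bounds [3]. We show that these errors largely cancel along a trajectory. Our contributions are the following.

- **A rate for the original IMD.** The process of [19] converges whenever $\epsilon\to0$ and $N\epsilon^{d+1}/\log^3N\to\infty$. This includes radii at which its drift is not pointwise consistent. A suitable radius gives error $(\log^3N/N)^{1/(d+2)}$, with a matching lower bound at that radius. No regularity of the estimated coefficients is assumed (Theorem 1).
- **Lipschitz stability.** If two manifolds with reach bounded below are at Hausdorff distance $\rho$, their diffusions can be coupled to within $O(\rho)$ (Theorem 2).
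- **The exact minimax rate.** An explicit higher-order IMD has error $(\log N/N)^{k/d}$. It works at the connectivity scale of the graph, for any unknown sampling density that is bounded below. A matching lower bound holds for all estimators (Theorems 3 and 4).

## 2 Related Works

**Diffusions from point clouds.** The closest work is [19], whose construction we analyse but whose theorems we do not use. Cheng and Wu [7] approximate the heat semigroup by powers of a graph transition matrix. Up to logarithms, their error is $\epsilon^2+(N\epsilon^{d+2})^{-1/2}$, which is at best $N^{-2/(d+6)}$. Their result concerns bounded observables at one time, and ours concern Lipschitz functionals of the whole path. Pathwise bounds in terms of coefficient errors appear in [15], and strong discretization rates on a known manifold in [23]. We know of no earlier path-space rate in terms of the sample size.

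**Graph Laplacians.** Pointwise convergence is proved in [14] and spectral rates in [12]. The sharper spectral results of [5, 13] use the fact that the pointwise error is small in a weak norm. Theorem 1 applies this principle to a non-reversible process that leaves the manifold.

**Manifold estimation.** Up to logarithms, a $C^k$ manifold, its tangent spaces and its curvature have minimax rates $N^{-k/d}$, $N^{-(k-1)/d}$ and $N^{-(k-2)/d}$ [3]. The volume measure [8] and the geodesic distance [1] can be estimated at the first of these rates. We show that the path law can too. Our estimator combines local polynomials as in [3] with the zero-set gluing of Fefferman et al. [11]. The logarithm in our lower bound comes from unsampled bumps, as in the $C^2$ Hausdorff bound of Kim and Zhou [20].

**Correctors.** Removing a rough drift by solving a PDE is Zvonkin's idea [24], and is standard in homogenization. That projection between nearby surfaces distorts the metric only to second order in the angle is classical in surface finite elements [9]. Our resolvent estimate is of that type. The new part of Theorem 2 is the coupling of paths.

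## 3 Background on diffusions on embedded manifolds

### 3.1 Geometry

A *manifold* means a compact connected $C^\infty$ submanifold of $\mathbb R^n$ without boundary, of dimension $1\le d<n$. We write $F$ for its inclusion map, and $P_z$ and $Q_z=I-P_z$ for the tangent and normal projectors at $z$. The operators $\nabla,\operatorname{div},\Delta$ are intrinsic, while $D$ is the ambient derivative. The second fundamental form is $\mathrm{II}$, and $H=\operatorname{tr}\mathrm{II}=\Delta F$.

The *reach* of $\mathcal M$ is the largest $\tau$ such that every $y$ at distance less than $\tau$ from $\mathcal M$ has a unique nearest point $\pi(y)\in\mathcal M$. We put $\nu(y)=y-\pi(y)$. Balls are Euclidean, and $d_H$ is the Hausdorff distance.

For an integer $k\ge2$, the class $\mathfrak M_k(\tau,\Lambda)$ consists of the $d$-dimensional manifolds of reach at least $\tau$ such that, for every $z\in\mathcal M$,
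$$\mathcal M\cap B(z,\tau/4)\subset\{z+u+g_z(u):u\in T_z\mathcal M,\ |u|<\tau/4\}\subset\mathcal M .$$
Here $g_z$ takes values in the normal space at $z$, and its derivatives of orders $1,\dots,k$ are bounded by $\Lambda$. This is essentially the model of [3, 8].

### 3.2 Processes and distances

Fix $T>0$, $p\ge2$ and a smooth field $b:\mathbb R^n\to\mathbb R^n$ with $b$ and $Db$ bounded. Let $W$ be a Brownian motion in $\mathbb R^n$. The diffusion generated by (1) solves [17, Chapter 3]
$$dY_t=P_{Y_t}b(Y_t)\,dt+P_{Y_t}\circ dW_t=\big(\tfrac12H+Pb\big)(Y_t)\,dt+P_{Y_t}\,dW_t. \tag{2}$$
Let $\mathbf P_x^{\mathcal M}$ be its law on $C([0,T],\mathbb R^n)$ when $Y_0=x$. For a process $U$, set
$$\|U\|_p=\Big(\mathrm E\sup_{t\le T}|U_t|^p\Big)^{1/p}.$$
The distance $\mathcal W_p$ between two path laws is the infimum of $\|U-U'\|_p$ over their couplings. Convergence in $\mathcal W_p$ implies convergence in law. We use $\mathrm E,\Pr$ for the driving noise and $\mathbb E,\mathbb P$ for the sample.

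## 4 Convergence rate of the graph construction

Let $x_1,\dots,x_N$ be i.i.d. and uniform on $\mathcal M$. Let the kernel $\eta\ge0$ be Lipschitz on $[0,1]$ and zero on $(1,\infty)$, with $\eta(0)>0$. The indicator of $[0,1]$ is allowed. Put $w_{ij}=\eta(|x_i-x_j|/\epsilon)$ and $m_i=\sum_jw_{ij}$, and define
$$\mathsf L_Nf(x_i)=\frac{c_\eta}{\epsilon^2m_i}\sum_jw_{ij}\big(f(x_j)-f(x_i)\big),\qquad c_\eta=\frac{\int_{\mathbb R^d}\eta(|u|)\,du}{\int_{\mathbb R^d}\eta(|u|)u_1^2\,du}.$$
This is the random walk graph Laplacian of [19], with sign and scale chosen so that it approximates $\frac12\Delta$. Applying it and its carré-du-champ (CDC) to the coordinate functions gives
$$v_i=\mathsf L_NF(x_i),\qquad \Gamma_i=\frac{c_\eta}{\epsilon^2m_i}\sum_jw_{ij}(x_j-x_i)(x_j-x_i)^\top. \tag{3}$$

Let $x_{\iota(y)}$ be the data point nearest to $y$, with ties broken lexicographically. Set $\mathsf v(y)=v_{\iota(y)}$, $\mathsf\Gamma(y)=\Gamma_{\iota(y)}$ and $\mathsf b=\mathsf\Gamma b$. If $b$ is tangent to $\mathcal M$, one may take $\mathsf b=b$ instead. The IMD with step size $h\ge0$ is
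$$\mathsf X_t=x+\int_0^t(\mathsf v+\mathsf b)(\mathsf X_{\underline s})\,ds+\int_0^t\mathsf\Gamma^{1/2}(\mathsf X_{\underline s})\,dW_s. \tag{4}$$
For $h>0$ we put $\underline s=h\lfloor s/h\rfloor$, which gives the Euler–Maruyama scheme. For $h=0$ we put $\underline s=s$, and $\mathsf X$ denotes any weak solution.

**Theorem 1.** *Let $d\ge2$. There are $C_0,C,c,\epsilon_0>0$, depending only on $\mathcal M,\eta,b,T,p$, with the following property. Suppose that $N\ge3$, $\epsilon\le\epsilon_0$ and $N\epsilon^{d+1}\ge C_0\log^3N$. Then, with probability at least $1-CN^{-2}$, for all $x\in\mathcal M$ and all $0\le h\le\epsilon^2N^{-2/d}/\log N$,*
$$\mathcal W_p\big(\mathrm{Law}(\mathsf X),\mathbf P_x^{\mathcal M}\big)\le\|\mathsf X-Y\|_p\le C\Big(\epsilon+\frac{\log^3N}{N\epsilon^{d+1}}\Big), \tag{5}$$
*where $Y$ solves (2) with the same $x$ and $W$. On the same event,*
$$\mathcal W_p\big(\mathrm{Law}(\mathsf X),\mathbf P_x^{\mathcal M}\big)\ge\|\operatorname{dist}(\mathsf X,\mathcal M)\|_2\ge c\,\epsilon\min\Big\{1,\sqrt{N\epsilon^{d+2}/\log N}\Big\}. \tag{6}$$

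*Proof.* See Appendix C.

The error therefore has exact order $\epsilon$ for all small $\epsilon\ge(\log^3N/N)^{1/(d+2)}$. Bounding the drift error by its supremum would give only $\epsilon+\sqrt{\log N/(N\epsilon^{d+2})}$, which is at best $(\log N/N)^{1/(d+4)}$. The radius used in the appendix of [19] is $N^{-1/(2d)}$ up to logarithms, and is covered for every $d\ge2$.

**Remark 1.** Conjecture 1 of [19] relates off-manifold error to the step size. Bound (6) identifies a part of that error which survives as $h\to0$: wherever $\mathcal M$ is curved, $\Gamma_i$ has normal variance of order $\epsilon^2$. This is consistent with [19, Table 1], where dividing $h$ by fifty on $\mathbb S^7$ only lowers the mean error from $0.130$ to $0.096$.

## 5 An optimal data-driven construction

### 5.1 Stability under a change of manifold

To avoid the loss in (6), we keep the process on an estimated manifold $\hat{\mathcal M}$. Objects attached to it carry a hat. The next theorem shows that we only need to control its position and its reach.

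**Theorem 2.** *Let $\mathcal M,\hat{\mathcal M}$ be $d$-dimensional manifolds of reach at least $\tau$, and put $\rho=d_H(\mathcal M,\hat{\mathcal M})$. There are $C,\rho_0>0$, depending only on $n,\tau,b,T,p$, such that for all $x\in\mathcal M$ and $\hat x\in\hat{\mathcal M}$,*
$$\mathcal W_p\big(\mathbf P_{\hat x}^{\hat{\mathcal M}},\mathbf P_x^{\mathcal M}\big)\le C\big(\rho+|x-\hat x|\big). \tag{7}$$
*If $\rho\le\rho_0$, then $\pi:\hat{\mathcal M}\to\mathcal M$ is a diffeomorphism, and for $\lambda=1+\|b\|_\infty^2$ and all $u\in L^2(\mathcal M)$,*
$$\big\|(\lambda-\hat L)^{-1}(u\circ\pi)-\big((\lambda-L)^{-1}u\big)\circ\pi\big\|_{H^1(\hat{\mathcal M})}\le C\rho\,\|u\|_{L^2(\mathcal M)}. \tag{8}$$

*Proof.* See Appendix D.

Under these hypotheses, the noise coefficients in (2) can differ by order $\sqrt\rho$ and the drifts by order one. We remove the first discrepancy by rotating the noise, and the second with a corrector.

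### 5.2 The fitted IMD

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Let $a=a(d,k)\le\frac1{12}$ be the constant chosen in Appendix E.

> **Algorithm 1 (fitted IMD of order $k$).** Input: $X_N$, $d$, $k$, a radius $\epsilon$ and a starting point $x$.
>
> 1. Choose a maximal $a\epsilon$-separated subset $\{q_i\}$ of $X_N$.
> 2. Compute the CDC matrices (3) of $\{q_i\}$ with the indicator kernel. Let $P_i$ project onto the top $d$ eigenvectors of $\Gamma_i$, and let $Q_i=I-P_i$.
> 3. Put $f_i(y)=Q_i(y-q_i)-p_i(P_i(y-q_i))$. Here $p_i:\operatorname{ran}P_i\to\operatorname{ran}Q_i$ is the polynomial of degree less than $k$ that minimizes $\sum_{j:|q_j-q_i|\le\epsilon}|f_i(q_j)|^2$.
> 4. On $\Omega=\bigcup_iB(q_i,\epsilon/2)$, put $\chi_i(y)=\chi(|y-q_i|/\epsilon)/\sum_j\chi(|y-q_j|/\epsilon)$. Let $\Pi(y)$ project onto the top $n-d$ eigenvectors of $\sum_i\chi_i(y)Q_i$. Set $\Psi=\Pi\sum_i\chi_if_i$ and $\hat{\mathcal M}=\Psi^{-1}(0)$.
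> 5. Let $\hat\Gamma(y)$ project onto the bottom $d$ eigenvectors of $D\Psi(y)^\top D\Psi(y)$. Starting from the point of $\hat{\mathcal M}$ nearest to $x$, solve
> $$d\hat{\mathsf X}_t=\hat\Gamma(\hat{\mathsf X}_t)b(\hat{\mathsf X}_t)\,dt+\hat\Gamma(\hat{\mathsf X}_t)\circ dW_t .$$

The guarantee for this process is deterministic.

**Theorem 3.** *Let $k\ge2$. There are $C,\epsilon_0>0$, depending only on $n,k,\tau,\Lambda,\chi,b,T,p$, with the following property. Let $\mathcal M\in\mathfrak M_k(\tau,\Lambda)$ and $\epsilon\le\epsilon_0$, and let $X_N\subset\mathcal M$ satisfy $d_H(X_N,\mathcal M)\le a\epsilon$. Then Algorithm 1 is well defined, $\hat{\mathcal M}$ is a manifold, and $\hat{\mathsf X}$ is the diffusion on it generated by $\hat L$. For every $x\in\mathcal M$,*
$$\mathcal W_p\big(\mathrm{Law}(\hat{\mathsf X}),\mathbf P_x^{\mathcal M}\big)\le C\epsilon^k,$$
*and (8) holds with $\epsilon^k$ in place of $\rho$.*

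*Proof.* See Appendix E.

### 5.3 Minimax optimality

Place the starting point at the origin. Let $\mathcal P_k$ be the set of probability measures $\mu$ that are carried by some $\mathcal M\in\mathfrak M_k(\tau,\Lambda)$ containing $0$, and have density at least $f_{\min}>0$ with respect to its volume.

**Theorem 4.** *Let $1\le d<n$ and $k\ge2$. Suppose that $\tau,f_{\min}$ are small enough and $\Lambda$ is large enough, in terms of $d$ and $k$. Then there are $c,C>0$ such that, for all large $N$,*
$$c\Big(\frac{\log N}N\Big)^{k/d}\le\inf_{\hat{\mathbf P}}\ \sup_{\mu\in\mathcal P_k}\mathbb E\,\mathcal W_p\big(\hat{\mathbf P},\mathbf P_0^{\mathcal M}\big)\le C\Big(\frac{\log N}N\Big)^{k/d}.$$
*The infimum is over all path laws computed from $N$ i.i.d. samples of $\mu$. The upper bound holds for all $\tau,\Lambda,f_{\min}$. It is attained by a truncation of Algorithm 1 with $\epsilon=(K\log N/N)^{1/d}$, for a large constant $K$.*

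*Proof.* See Appendix F.

## 6 Discussion

Theorem 1 makes the path-space convergence stated in [19] quantitative for the same process. Theorems 3 and 4 determine the best possible rate for the underlying problem. By (6), the graph IMD is polynomially slower than $(\log N/N)^{2/d}$ at every radius covered by Theorem 1.

**Small radii.** We do not know whether (4) converges between the connectivity scale $(\log N/N)^{1/d}$ and $(\log^3N/N)^{1/(d+1)}$. We also do not claim that the second term of (5) is sharp.

**Scope.** The samples are noiseless, the horizon is fixed, and the constants depend on the ambient dimension. Algorithm 1 takes $d$ and $k$ as inputs. Its coefficients are smooth, so standard integrators apply, but we have not analysed their cost or run experiments.

## A Facts on Extrinsic Geometry and Heat Flow

We use the following known results. In (G1)–(G5), $\mathcal M$ has reach at least $\tau$, and constants depend only on $n$ and $\tau$. Let $\mathcal T_t=e^{t\Delta/2}$, with kernel $\mathsf p_t$.

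**(G1)** For all $z,z'\in\mathcal M$ we have $|Q_z(z'-z)|\le|z'-z|^2/(2\tau)$. Conversely, this inequality implies that the reach is at least $\tau$ [10, Theorem 4.18].

**(G2)** We have $|\mathrm{II}(u,u)|\le|u|^2/\tau$, so the sectional curvatures are bounded. The injectivity radius is at least $\tau$. Points with $|z-z'|\le\tau/2$ are at geodesic distance at most $2|z-z'|$, and $\operatorname{vol}(\mathcal M\cap B(z,t))\asymp t^d$ for $t\le\tau/4$. See [22, Sections 5–6] and [2, Proposition A.1]. It follows that a function $f$ on $\mathcal M$ has Euclidean Lipschitz constant at most $C(\|f\|_\infty+\|\nabla f\|_\infty)$. In particular, $z\mapsto P_z$ is $C$-Lipschitz.

**(G3)** For $|\nu(y)|\le\tau/2$ and $z=\pi(y)$,
$$D\pi(y)=(I-S_\nu)^{-1}P_z,\qquad\text{where }\langle S_\nu u,u'\rangle=\langle\mathrm{II}_z(P_zu,P_zu'),\nu(y)\rangle .$$
This follows by differentiating $P_{\pi(y)}\nu(y)=0$. The gradient of $|\nu|^2$ is $2\nu$.

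**(G4)** Every point is the centre of a harmonic chart of radius $c$, in which the metric satisfies $\frac12I\le(g_{ij})\le2I$ and $\|g_{ij}\|_{C^{1,1/2}}\le C$. This is Anderson's theorem [4] for bounded Ricci curvature and injectivity radius bounded below. In such a chart, $\Delta=g^{ij}\partial_i\partial_j$.

**(G5)** For smooth functions $f$ and vector fields $V$,
$$\|\nabla\mathcal T_tf\|_\infty\le C(1+t^{-1/2})\|f\|_\infty,\qquad\|\mathcal T_t\operatorname{div}V\|_\infty\le C(1+t^{-1/2})\|V\|_\infty .$$
The first bound is the reverse local Poincaré inequality [6, Section 4.7]. For the second, let $u=\mathsf p_t(z,\cdot)$. The Li–Yau inequality [21] gives $|\nabla u|^2/u\le2\Delta u+C(1+t^{-1})u$. Integrating and applying Cauchy–Schwarz gives $\int|\nabla u|\le C(1+t^{-1/2})$. Now integrate by parts.

**(G6)** For $t\le1$ and $j=0,1,2$, with constants depending on $\mathcal M$ [16, 21],
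$$|\nabla_z^j\mathsf p_t(z,z')|\le Ct^{-(d+j)/2}e^{-c|z-z'|^2/t}.$$

## B Estimates for the Graph Coefficients

Throughout Appendices B and C, the data form a Poisson process with intensity $N$ times the uniform law. Such a process has exactly $N$ points with probability at least $cN^{-1/2}$, and is then an i.i.d. sample. It therefore suffices to prove Theorem 1 outside an event of Poisson probability $CN^{-3}$.

For a large constant $K_0$, put
$$\ell=\log N,\quad\delta=\sqrt{\frac{\ell}{N\epsilon^d}},\quad\gamma=\epsilon+\delta,\quad r_0=N^{-1/d},\quad r=(K_0\ell/N)^{1/d}.$$
We write $o(1)$ for quantities that tend to zero with $\epsilon$, uniformly in the other variables. Taking $C_0\ge1$, the hypothesis of Theorem 1 gives $\delta^2\le\epsilon$, $N^{-1}\le\epsilon^3$ and $r/\epsilon=(K_0\delta^2)^{1/d}=o(1)$. Define
$$\zeta_i=v_i-\tfrac12H(x_i),\qquad\kappa(z)=\frac{c_\eta}4\,\frac{\int_{T_z\mathcal M}\eta(|u|)\,|\mathrm{II}_z(u,u)|^2du}{\int_{\mathbb R^d}\eta(|u|)\,du}.$$

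**Lemma 1.** *There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le CN^{-3}$ on which the following hold. Every ball $B(z,r)$ with $z\in\mathcal M$ contains at least two data points. For all $i$ and all $z\in\mathcal M$ with $|z-x_i|\le2r$,*
$$|\zeta_i|\le A:=C_1(\epsilon+\delta/\epsilon),\qquad|Q_z\zeta_i|+|\Gamma_i^{1/2}-P_z|\le C\gamma,\qquad\operatorname{tr}(Q_z\Gamma_i)=\epsilon^2(\kappa(z)+o(1)).$$
*Moreover, $|\mathbb E[\zeta_{\iota(z)}\mathbf 1_{\mathcal G}]|\le C\gamma^2/\epsilon$ for every fixed $z\in\mathcal M$.*

*Proof.* The first claim follows from a Poisson tail bound and a union bound over an $r/2$-net.

Fix $z\in\mathcal M$. For $z'\in\mathcal M\cap B(z,2\epsilon)$, put $\xi=(z'-z)/\epsilon$ and $u=P_z\xi$. Taylor expansion of the local graph gives
$$Q_z\xi=\tfrac\epsilon2\mathrm{II}_z(u,u)+O(\epsilon^2),\qquad|\xi|=|u|+O(\epsilon^2),\qquad d\mathrm{vol}(z')=\epsilon^d(1+O(\epsilon^2))\,du .$$
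For a monomial $g$ of degree at most four, define
$$\Sigma_z(g)=\frac1{N\epsilon^d}\sum_j\eta(|\xi_j|)g(u_j),\qquad\bar\Sigma(g)=\frac1{\operatorname{vol}\mathcal M}\int\eta(|u|)g(u)\,du,$$
and extend both by linearity. Then $\mathbb E\Sigma_z(g)=\bar\Sigma(g)+O(\epsilon^2)$, since a jump of $\eta$ at $1$ only affects a shell of width $O(\epsilon^2)$. By Bernstein's inequality, $\Sigma_z(g)$ is within $C\delta$ of its mean with probability at least $1-2N^{-4}$. Adding a data point at $z$ changes it by $O(\delta^2)$. By the Mecke formula, outside an event of probability $CN^{-3}$,
$$\Sigma_{x_i}(g)=\bar\Sigma(g)+O(\epsilon^2+\delta)\quad\text{for all }i\text{ and }g .$$
This and the first claim define $\mathcal G$. With $P=P_{x_i}$ and $Q=I-P$, we obtain
$$Pv_i=\frac{c_\eta\Sigma_{x_i}(u)}{\epsilon\,\Sigma_{x_i}(1)}=O(\epsilon+\delta/\epsilon),\qquad Qv_i=\tfrac12H(x_i)+O(\gamma),$$
$$P\Gamma_iP=P+O(\gamma),\qquad\operatorname{tr}(Q\Gamma_i)=\epsilon^2(\kappa(x_i)+O(\gamma)).$$

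The last trace is the squared Frobenius norm of $Q\Gamma_i^{1/2}$. Hence $\Gamma_i^{1/2}=P\Gamma_i^{1/2}P+O(\epsilon)$ and $(P\Gamma_i^{1/2}P)^2=P+O(\gamma)$. Since $P\Gamma_i^{1/2}P$ is positive semidefinite, $\Gamma_i^{1/2}=P+O(\gamma)$. Replacing $x_i$ by $z$ changes the projectors by $O(r)$. As $r=o(1)\epsilon$ and $\epsilon A\le C\gamma$, the displayed bounds of the lemma follow.

For the last claim, the formulas for $Pv_i$ and $Qv_i$ give, on $\mathcal G$,
$$\zeta_i=\frac{c_\eta}{\epsilon\,\bar\Sigma(1)}\Sigma_{x_i}(u)+O(\gamma^2/\epsilon).$$
Let $x'$ be the data point nearest to $z$, and let $E=\{|x'-z|\le r\}\supset\mathcal G$. Given $x'$, the other points form a Poisson process outside $B(z,|x'-z|)$. On $E$ we therefore have
$$\mathbb E[\Sigma_{x'}(u)\mid x']=O(\epsilon^2+(r/\epsilon)^d)=O(\gamma^2),\qquad\mathbb E[|\Sigma_{x'}(u)|^2\mid x']\le C .$$
By Cauchy–Schwarz, replacing $\mathbf 1_E$ by $\mathbf 1_{\mathcal G}$ changes $\mathbb E[\Sigma_{x'}(u)\mathbf 1_E]$ by at most $CN^{-3/2}\le C\gamma^2$. ∎

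**Lemma 2.** *Let $f$ be a jointly measurable real random field on $\mathcal M$ with $|f|\le A$, such that $f(z)$ depends only on the data in $B(z,2\epsilon)$. Put $\bar f=\mathbb Ef$, $t_0=N^{-8}$ and $\phi=\int_{t_0}^1\mathcal T_t(f-\bar f)\,dt$. Then $\|\nabla^2\phi\|_\infty\le CA\ell$, and with probability at least $1-CN^{-3}$,*
$$\|\phi\|_\infty+\|\nabla\phi\|_\infty+\|\mathcal T_1(f-\bar f)\|_\infty\le CA\epsilon\ell .$$

*Proof.* By (G6), $\|\nabla^j\mathcal T_t(f-\bar f)\|_\infty\le CAt^{-j/2}$. This gives the Hessian bound. It also shows that the three functions in the display are $CA\ell$-Lipschitz. So it suffices to bound them on an $\epsilon$-net, which has at most $CN$ points.

Fix $z$ in the net. By (G6) and $d\ge2$, each of the three has the form $\int\mathsf K(z')(f-\bar f)(z')\,dz'$, with $\mathsf K$ deterministic and $|\mathsf K(z')|\le C|z-z'|^{1-d}$. Partition $\mathbb R^n$ into cubes $\square$ of side $\epsilon$. Use $6^n$ colours so that cubes of the same colour are at least $5\epsilon$ apart. Within one colour, the integrals over $\mathcal M\cap\square$ are independent and centred. They are bounded by $2Aa_\square$, where $a_\square=\int_{\mathcal M\cap\square}|\mathsf K|$.

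For every $z'\in\mathcal M\cap\square$ we have $a_\square\le C\epsilon^d(\epsilon+|z-z'|)^{1-d}$. Thus
$$\sum_\square a_\square^2\le C\epsilon^d\int_{\mathcal M}|z-z'|^{1-d}(\epsilon+|z-z'|)^{1-d}dz'\le C\epsilon^2\ell .$$
Hoeffding's inequality gives the bound $CA\epsilon\ell$ at $z$, with failure probability $CN^{-4}$. ∎

## C Proof of Theorem 1

**Proof Outline.** We first confine $\mathsf X$ to a thin tube. Inside the tube, we compare the drift error with two Lipschitz random fields on $\mathcal M$. Lemma 2 and Itô's formula show that their time integrals are small, and Grönwall's inequality then gives (5). The lower bound comes from the equation for the squared distance to $\mathcal M$.

Put $\mathcal E=\epsilon+\ell^2\delta^2/\epsilon$, which is the rate in (5). Note that $\gamma\le\gamma^2/\epsilon\le2\mathcal E$. Statements about paths are made for fixed data in $\mathcal G$.

### C.1 Localization

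Let $\theta=K\gamma\sqrt{\log(1/\epsilon)}$. We choose $K$ in C.2, and then take $\epsilon_0$ so small that $\theta$ is small. Define
$$\sigma=T\wedge\inf\{t:\operatorname{dist}(\mathsf X_t,\mathcal M)\ge\theta\ \text{ or }\ |\mathsf X_t-\mathsf X_{\underline t}|\ge\theta r_0\}.$$
For $t\le\sigma$, write $Z_t=\pi(\mathsf X_t)$, $\nu_t=\nu(\mathsf X_t)$ and $i_t=\iota(\mathsf X_{\underline t})$. Let $R_1(z)\le R_2(z)$ be the distances from $z$ to its two nearest data points.

For $t<\sigma$ we have $\mathsf X_{\underline t}=Z_t+\nu_t+e$ with $|e|\le\theta r_0$. If $z'\in\mathcal M$ is at distance $R$ from $Z_t$, then (G1) gives
$$|\mathsf X_{\underline t}-z'|^2-|\nu_t+e|^2=R^2+O\big(\theta(R^2+r_0^2)\big).$$
Comparing $x_{i_t}$ with the data point nearest to $Z_t$ yields
$$|x_{i_t}-Z_t|^2\le R_1(Z_t)^2+C_2\theta\big(R_1(Z_t)^2+r_0^2\big)\le4r^2. \tag{9}$$
So Lemma 1 applies with $i=i_t$ and $z=Z_t$. For either choice of $\mathsf b$, it gives
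$$\mathsf b(\mathsf X_{\underline t})=P_{Z_t}b(Z_t)+O(\gamma+|\nu_t|). \tag{10}$$

### C.2 Confinement

By (G3) and Itô's formula, the drift of $|\nu_t|^2$ is
$$2\langle\nu_t,v_{i_t}+\mathsf b(\mathsf X_{\underline t})\rangle+\operatorname{tr}\big((Q_{Z_t}-S_{\nu_t})\Gamma_{i_t}\big)+O(|\nu_t|^2).$$
By Lemma 1, both $2\langle\nu_t,v_{i_t}\rangle$ and $\operatorname{tr}(S_{\nu_t}\Gamma_{i_t})$ equal $\langle\nu_t,H(Z_t)\rangle+O(\gamma|\nu_t|)$. Their main terms cancel. Using (10), we get for $t<\sigma$
$$d|\nu_t|^2=\big[\epsilon^2(\kappa(Z_t)+o(1))+O(\gamma|\nu_t|+|\nu_t|^2)\big]dt+dM_t,\qquad d\langle M\rangle_t\le C\epsilon^2|\nu_t|^2dt, \tag{11}$$
where $M$ is a martingale. For a large constant $\lambda_1$, it follows from Itô's formula that $\exp(e^{-\lambda_1t}|\nu_t|^2/\gamma^2-\lambda_1t)$, stopped at $\sigma$, is a supermartingale. Hence, with constants independent of $K$,
$$\Pr\Big(\sup_{t\le\sigma}|\nu_t|\ge s\gamma\Big)\le Ce^{-cs^2}\quad(s>0),\qquad\|\nu_{\cdot\wedge\sigma}\|_p\le C\gamma. \tag{12}$$

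Next, let $0<h\le h_0:=\epsilon^2r_0^2/\ell$. The bounds $|v_i|\le c_\eta/\epsilon$ and $|\Gamma_i|\le c_\eta$ always hold. So $|\mathsf X_t-\mathsf X_{\underline t}|\le Ch/\epsilon+C|W_t-W_{\underline t}|$, and $Ch/\epsilon\le\theta r_0/2$. The probability that this increment reaches $\theta r_0$ before time $T$ is at most
$$Ch^{-1}\exp(-cK^2\ell\,h_0/h)\le CN^{3-cK^2},$$
for large $K$, because $h_0^{-1}\le N^3$. Together with (12), this lets us fix $K$ so that
$$\Pr(\sigma<T)\le C\epsilon^{4p}. \tag{13}$$

### C.3 Averaging the drift error

We claim that, after discarding data of probability $CN^{-3}$,
$$\Big\|\int_0^{\cdot\wedge\sigma}\zeta_{i_s}\,ds\Big\|_p\le C\mathcal E. \tag{14}$$
If $\delta\le\epsilon^2$, then $A\le C\epsilon$ and the claim is immediate. Assume now that $\delta>\epsilon^2$. Then $A\le C\delta/\epsilon$, and so
$$A\theta\le CA\gamma\ell\le C(\ell\delta+\ell\delta^2/\epsilon)\le C\mathcal E. \tag{15}$$

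*Two local fields.* Define a cutoff that vanishes near the boundaries of the Voronoi cells:
$$\omega(z)=\min\Big\{1,\Big(\frac{R_2(z)^2-R_1(z)^2}{C_2\theta\,(R_1(z)^2+r_0^2)}-1\Big)_+\Big\}.$$
Let $E_z$ be the event that $R_2(z)\le r$ and $|\zeta_{\iota(z)}|\le A$. It contains $\mathcal G$. Put
$$f_1(z)=\omega(z)\zeta_{\iota(z)}\mathbf 1_{E_z},\qquad f_2(z)=A(1-\omega(z))\mathbf 1_{E_z}.$$
Both are bounded by $A$ and depend only on the data in $B(z,2\epsilon)$. If $\omega(Z_t)>0$, then (9) forces $i_t=\iota(Z_t)$. Therefore
$$|\zeta_{i_t}-f_1(Z_t)|\le f_2(Z_t)\qquad(t<\sigma). \tag{16}$$

The functions $R_1,R_2$ are $1$-Lipschitz. So on $\mathcal G$, the cutoff $\omega$ has Lipschitz constant at most $C\theta^{-1}r_0^{-4}\le CN^3$. Since $\iota$ is locally constant where $\omega>0$, both $f_1$ and $f_2$ are $CAN^3$-Lipschitz on $\mathcal G$.

*Their means.* For small $s,s'>0$, the shell $\{z'\in\mathcal M:s\le|z'-z|^2\le s+s'\}$ has volume at most $Cs'(s+s')^{d/2-1}$. If $\omega(z)<1$, a second data point lies in the shell with $s=R_1^2$ and $s'=2C_2\theta(R_1^2+r_0^2)$. Conditioning on the nearest point gives
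$$\mathbb Ef_2(z)\le CA\theta\;\mathbb E\big[N(R_1^2+r_0^2)^{d/2}\mathbf 1_{R_1\le r}\big]\le CA\theta,$$
since $\mathbb P(R_1>t)\le e^{-cNt^d}$ for $t\le r$. By Lemma 1,
$$|\mathbb Ef_1(z)|\le C\gamma^2/\epsilon+A\,\mathbb P(\mathcal G^c)+\mathbb Ef_2(z).$$
By (15), both means are $O(\mathcal E)$.

*Their time integrals.* Let $f$ be $f_2$ or a coordinate of $f_1$. Take $\phi$ from Lemma 2 and discard its exceptional event, which does not depend on $x$ or $h$. The Lipschitz bound gives $\|f-\mathcal T_{t_0}f\|_\infty\le CAN^3\sqrt{t_0}\le CA\epsilon$. Hence
$$f=-\tfrac12\Delta\phi+\mathcal T_1(f-\bar f)+\mathcal T_{t_0}\bar f+(f-\mathcal T_{t_0}f)=-\tfrac12\Delta\phi+O(\mathcal E).$$
In the tube, $D^2(\phi\circ\pi)=\nabla^2\phi(D\pi\,\cdot,D\pi\,\cdot)+O(|\nabla\phi|)$. Itô's formula, (G3) and Lemma 1 give
$$d\phi(Z_t)=\Big[\tfrac12\Delta\phi(Z_t)+O\big(\|\nabla^2\phi\|_\infty(\gamma+|\nu_t|)+\|\nabla\phi\|_\infty(1+A)\big)\Big]dt+O(\|\nabla\phi\|_\infty)\,dW_t .$$
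Now $1+A\le C\gamma/\epsilon$. By Lemma 2, (12) and the Burkholder–Davis–Gundy (BDG) inequality,
$$\Big\|\int_0^{\cdot\wedge\sigma}\Delta\phi(Z_s)\,ds\Big\|_p\le CA\gamma\ell\le C\mathcal E .$$
The same bound follows for the integral of $f(Z_s)$. With (16), this proves (14).

### C.4 Upper bound

For $t<\sigma$ we have $|\nu_t|\le|\mathsf X_t-Y_t|$ and $|Z_t-Y_t|\le2|\mathsf X_t-Y_t|$. The maps $H$, $P$ and $Pb$ are Lipschitz on $\mathcal M$. Subtracting (2) from (4), and using Lemma 1, (9) and (10), gives
$$d(\mathsf X_t-Y_t)=\zeta_{i_t}dt+O(\gamma+|\mathsf X_t-Y_t|)\,dt+O(\gamma+|\mathsf X_t-Y_t|)\,dW_t .$$
By (14), BDG and Grönwall's inequality, $\|(\mathsf X-Y)_{\cdot\wedge\sigma}\|_p\le C\mathcal E$. The bounds on $v_i$ and $\Gamma_i$ in C.2 give $\|\mathsf X-Y\|_{2p}\le C/\epsilon$. By (13) and Hölder's inequality, the event $\{\sigma<T\}$ contributes at most $C\epsilon$. This proves (5), with a constant independent of $C_0\ge1$.

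### C.5 Lower bound

The first inequality in (6) holds because $Y$ stays on $\mathcal M$. The function $\kappa\ge0$ is smooth, and is positive wherever $\mathrm{II}\ne0$. Such a point exists because $\mathcal M$ is compact. Since $Y$ has a positive continuous transition density,
$$c_*:=\inf_{x\in\mathcal M}\mathrm E_x\int_0^T\kappa(Y_t)\,dt>0 .$$
We have $\mathcal E\le\epsilon_0+1/C_0$. For small $\epsilon_0$ and large $C_0$, (5) and (13) therefore give $\mathrm E\int_0^\sigma\kappa(Z_t)\,dt\ge c_*/2$.

Put $s=\|\operatorname{dist}(\mathsf X,\mathcal M)\|_2$. Taking expectations in (11) gives $c_*\epsilon^2/4\le C(\gamma s+s^2)$. As $\gamma\ge\epsilon$, it follows that $s\ge c\epsilon^2/\gamma$, which is (6). ∎

## D Proof of Theorem 2

**Proof Outline.** We show that $\hat L$ and $L$ differ by the divergence of an $O(\rho)$ field, plus an $O(\rho)$ term. A corrector absorbs the divergence. The reach does not control the derivative of $H$, so we compare the processes in smoothed coordinates.

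The coefficients of (2) are bounded in terms of $n,\tau,b$. So the left side of (7) is always at most $|x-\hat x|+C$, and we may assume $\rho\le\rho_0$. For $y\in\hat{\mathcal M}$, write $z=\pi(y)$, $P=P_z$ and $\hat P=\hat P_y$, and likewise $Q,\hat Q$.

### D.1 The projection is almost an isometry

Let $\beta$ be a geodesic of $\hat{\mathcal M}$ starting at $y$ with unit velocity $e$. By (G2),
$$te=\beta(t)-y+O(t^2)=\pi(\beta(t))-z+O(\rho+t^2).$$
By (G1), $t|Qe|\le C(\rho+t^2)$. Optimizing over $t$ gives $|Q\hat P|\le C\sqrt\rho$. Since $P$ and $\hat P$ have equal rank,
$$|P-\hat P|\le C\sqrt\rho,\qquad\hat PP\hat P=\hat P+O(\rho),\qquad P\hat PP=P+O(\rho). \tag{17}$$

Let $J$ be the differential of $\pi|_{\hat{\mathcal M}}$ and let $j=|\det J|$. By (G3) and (17), $J^\top J=I+O(\rho)$ and $j=1+O(\rho)$. Thus $\pi|_{\hat{\mathcal M}}$ is a local diffeomorphism. Its image is open and closed, so it is onto. If $\pi(y')=\pi(y)$, then $|y'-y|\le2\rho$, and (G1) on $\hat{\mathcal M}$ gives
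$$|y'-y|=|Q(y'-y)|\le(\rho/\tau+C\sqrt\rho)\,|y'-y| .$$
Hence $y'=y$, and $\pi|_{\hat{\mathcal M}}$ is a diffeomorphism.

### D.2 Generator comparison

**Lemma 3.** *For $f\in C^\infty(\mathcal M)$, there are a smooth vector field $V$ and a smooth function $R$ on $\hat{\mathcal M}$ such that*
$$\hat L(f\circ\pi)=(Lf)\circ\pi+\operatorname{div}V+R,\qquad|V|+|R|\le C\rho\,(|\nabla f|+|\Delta f|)\circ\pi .$$

*Proof.* Let $\hat f=f\circ\pi$, so that $\nabla\hat f=J^\top\nabla f$. Let $U=jJ^{-1}\nabla f$. Changing variables in the weak definition of the divergence gives $\operatorname{div}U=j\,(\Delta f)\circ\pi$. Also $|\nabla\hat f-U|\le C\rho|\nabla f|$. Hence
$$\hat\Delta\hat f=(\Delta f)\circ\pi+\operatorname{div}(\nabla\hat f-U)+O(\rho|\Delta f|).$$

For the drift, split $b(y)=Pb(y)+Qb(y)$. Since $\nabla\hat f=\hat P\nabla f+O(\rho|\nabla f|)$, (17) gives
$$\langle Pb(y),\nabla\hat f\rangle=\langle b(z),\nabla f\rangle+O(\rho|\nabla f|).$$
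Let $\alpha=\langle b,\nu\rangle$ on $\hat{\mathcal M}$. Then $|\alpha|\le C\rho$, and (G3) gives $\nabla\alpha=\hat PQb+O(\rho)$. Therefore
$$\langle Qb,\nabla\hat f\rangle=\langle\nabla\alpha,U\rangle+O(\rho|\nabla f|)=\operatorname{div}(\alpha U)+O\big(\rho(|\nabla f|+|\Delta f|)\big).$$
Take $V=\frac12(\nabla\hat f-U)+\alpha U$. ∎

We can now prove (8). On either manifold,
$$\langle(\lambda-L)f,f\rangle_{L^2}\ge\|f\|_{L^2}^2+\tfrac14\|\nabla f\|_{L^2}^2 .$$
For smooth $u$ and $f=(\lambda-L)^{-1}u$, this bound and the equation give $\|\nabla f\|_{L^2}+\|\Delta f\|_{L^2}\le C\|u\|_{L^2}$. By Lemma 3, the difference $w$ inside the norm in (8) solves $(\lambda-\hat L)w=\operatorname{div}V+R$. Testing against $w$ gives
$$\|w\|_{H^1}\le C(\|V\|_{L^2}+\|R\|_{L^2})\le C\rho\|u\|_{L^2}.$$
The general case follows by density.

### D.3 The corrector and the coordinates

**Lemma 4.** *Let $V$ be a smooth vector field on $\hat{\mathcal M}$, and let $\psi$ solve $\psi-\frac12\hat\Delta\psi=\operatorname{div}V$. Let $\hat Y$ be the $\hat L$-diffusion from any starting point. Then*
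$$\|\psi\|_\infty\le C\|V\|_\infty,\qquad\mathrm E\Big(\int_0^T|\nabla\psi(\hat Y_t)|^2dt\Big)^{p/2}\le C\|V\|_\infty^p .$$

*Proof.* Since $\psi=\int_0^\infty e^{-t}\hat{\mathcal T}_t\operatorname{div}V\,dt$, the first bound follows from (G5). The equation for $\psi$ gives
$$\tfrac12\hat\Delta(\psi^2)=|\nabla\psi|^2+2\psi^2+2\langle\nabla\psi,V\rangle-2\operatorname{div}(\psi V)\ge\tfrac12|\nabla\psi|^2-2|V|^2-2\operatorname{div}(\psi V).$$
Apply $\hat{\mathcal T}_t$ and integrate over $[0,T]$. The left side becomes $\hat{\mathcal T}_T\psi^2-\psi^2\le\|\psi\|_\infty^2$. Using (G5) for the divergence, we get
$$\sup_y\int_0^T\hat{\mathcal T}_t|\nabla\psi|^2(y)\,dt\le C\|V\|_\infty^2 .$$
Let $B$ be Brownian motion on $\hat{\mathcal M}$. By the Markov property (Kac's moment formula), the $m$-th moment of $\int_0^T|\nabla\psi(B_t)|^2dt$ is at most $m!\,(C\|V\|_\infty^2)^m$. By Girsanov's theorem, the law of $\hat Y$ has a density with respect to that of $B$, with second moment at most $e^{T\|b\|_\infty^2}$. Cauchy–Schwarz finishes the proof. ∎

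**Lemma 5.** *There is a smooth map $G:\mathcal M\to\mathbb R^n$ such that $G-F$ is $\frac12$-Lipschitz. Moreover $\Delta G$, $LG$ and the matrix field $\Xi(z)=dG_zP_z$ are bounded by $C$ and are $C$-Lipschitz.*

*Proof.* For $\lambda_2\ge1$, put $G=F+\frac12(\lambda_2-\frac12\Delta)^{-1}H$. Since $|H|\le C$, (G5) gives
$$\|G-F\|_\infty+\|\nabla(G-F)\|_\infty\le C\lambda_2^{-1/2}.$$
By (G2), we can fix $\lambda_2=\lambda_2(n,\tau)$ so that $G-F$ is $\frac12$-Lipschitz. Then $\Delta G=2\lambda_2(G-F)$ is bounded and Lipschitz.

Apply the interior Schauder estimate to $G-G(z)$ in the chart (G4) centred at $z$. It gives $\|\nabla^2G\|_\infty\le C$. The derivative of $\Xi$ is controlled by $\nabla^2G$, $\nabla G$ and $\mathrm{II}$, so $\Xi$ is $C$-Lipschitz. Finally, $LG=\frac12\Delta G+\Xi b$. ∎

### D.4 The coupling

We rotate the noise by the standard rotation between two projectors [18]. The matrix $\Theta=P\hat P+Q\hat Q$ satisfies $\Theta^\top\Theta=I-(P-\hat P)^2=I+O(\rho)$. So $\mathsf O(y)=\Theta(\Theta^\top\Theta)^{-1/2}$ is orthogonal, and
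$$P\,\mathsf O(y)=P\hat P+O(\rho)=D\pi(y)\hat P+O(\rho). \tag{18}$$
Let $\hat Y$ solve (2) on $\hat{\mathcal M}$ from $\hat x$, with noise $\hat W$. By Lévy's characterization, $W_t=\int_0^t\mathsf O(\hat Y_s)\,d\hat W_s$ is a Brownian motion. Let $Y$ solve (2) on $\mathcal M$ from $x$ with noise $W$, and put $Z_t=\pi(\hat Y_t)$.

Apply Lemma 3 to each coordinate of $G$, and then Lemma 4 to the resulting vector fields. This gives a map $\psi:\hat{\mathcal M}\to\mathbb R^n$ with $\|\psi\|_\infty\le C\rho$ and
$$\hat L(G\circ\pi+\psi)=(LG)\circ\pi+R+\psi+\langle b,\nabla\psi\rangle,\qquad|R|\le C\rho .$$
Set $\mathcal D_t=G(Z_t)+\psi(\hat Y_t)-G(Y_t)$ and $e_t=\rho+|\nabla\psi(\hat Y_t)|$. By Itô's formula and (18),
$$d\mathcal D_t=\big[LG(Z_t)-LG(Y_t)\big]dt+\big[\Xi(Z_t)-\Xi(Y_t)\big]dW_t+O(e_t)\,dt+O(e_t)\,d\hat W_t .$$

By Lemma 5, both brackets are $O(|Z_t-Y_t|)$, and $|Z_t-Y_t|\le2|\mathcal D_t|+C\rho$. By Lemma 4, Cauchy–Schwarz and BDG, the integrals of the last two terms have $\|\cdot\|_p$ norm at most $C\rho$. Also $|\mathcal D_0|\le C(\rho+|x-\hat x|)$. BDG and Grönwall's inequality now give $\|\mathcal D\|_p\le C(\rho+|x-\hat x|)$. Since $|\hat Y_t-Z_t|\le\rho$, this proves (7). ∎

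## E Proof of Theorem 3

**Proof Outline.** We show that $\hat{\mathcal M}$ is a manifold with reach at least $c$ and $d_H(\mathcal M,\hat{\mathcal M})\le C\epsilon^k$. The result then follows from Theorem 2.

### E.1 The local fits

By equivalence of norms, polynomials $g$ of degree less than $k$ on $\mathbb R^d$ satisfy $\sup_{B(0,1)}|Dg|\le C_{d,k}\sup_{B(0,1/2)}|g|$. Put $a=\min\{1/12,\,1/(4C_{d,k})\}$. If a subset $S$ of the closed unit ball comes within $2a$ of every point of $B(0,1/2)$, then
$$\sup_{B(0,1/2)}|g|\le2\sup_S|g|. \tag{19}$$

Every point of $\mathcal M$ is within $2a\epsilon\le\epsilon/6$ of some $q_j$. By separation, each ball of radius $4\epsilon$ contains at most $C$ of the $q_j$.

Fix $z=q_i$, and call $q_j$ a neighbour if $|q_j-z|\le\epsilon$. A point of the local graph above $B(0,\epsilon/2)\subset T_z\mathcal M$ is within $0.6\epsilon$ of $z$, so its nearest $q_j$ is a neighbour. Thus (19) applies to the set of vectors $P_z(q_j-z)/\epsilon$, with $q_j$ ranging over the neighbours. Taking $g$ linear gives $P_z\Gamma_iP_z\ge cP_z$. By (G1), $\Gamma_i=P_z\Gamma_iP_z+O(\epsilon)$. This spectral gap implies
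$$|P_i-P_{q_i}|\le C\epsilon. \tag{20}$$

By (20) and the inverse function theorem, $\mathcal M$ is near $q_i$ the graph of a map $g_i:\operatorname{ran}P_i\cap B(0,5\epsilon)\to\operatorname{ran}Q_i$. This graph contains $\mathcal M\cap B(q_i,4\epsilon)$. We have $g_i(0)=0$ and $|Dg_i(0)|\le C\epsilon$, and the derivatives of $g_i$ up to order $k$ are bounded by $C$.

Let $t_i$ be the Taylor polynomial of $g_i$ of degree $k-1$. Its residuals at the neighbours are $O(\epsilon^k)$. There are boundedly many neighbours, so the residuals of the minimizer $p_i$ are also $O(\epsilon^k)$. As before, (19) applies to the vectors $P_i(q_j-q_i)/\epsilon$. Hence $p_i$ is unique, and
$$|D^m(p_i-t_i)|\le C\epsilon^{k-m}\quad\text{on }B(0,4\epsilon),\qquad m=0,1,2 .$$
It follows that, for $m=0,1,2$,
$$|f_i|\le C\epsilon^k\ \text{ on }\mathcal M\cap B(q_i,4\epsilon),\qquad|D^mp_i|\le C\epsilon^{2-m}\ \text{ on }B(0,4\epsilon). \tag{21}$$

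### E.2 The zero set

Fix $z\in\mathcal M$, and note that $B(z,\epsilon/3)\subset\Omega$. Write $g=O_2(\epsilon^s)$ if $|D^mg|\le C\epsilon^{s-m}$ on $\Omega\cap B(z,\epsilon)$ for $m=0,1,2$. On this set, only the boundedly many indices with $|q_i-z|\le2\epsilon$ contribute to $\Psi$. For these indices, (G1), (G2), (20) and (21) give
$$\chi_i=O_2(1),\qquad Q_i=Q_z+O(\epsilon),\qquad f_i(y)=Q_z(y-z)+O_2(\epsilon^2).$$
Since $\sum\chi_i=1$, we get $\sum\chi_iQ_i=Q_z+O_2(\epsilon)$. The spectral projector is a smooth function of the matrix near $Q_z$, so $\Pi=Q_z+O_2(\epsilon)$. Therefore
$$\Psi(y)=Q_z(y-z)+O_2(\epsilon^2),\qquad|\Psi(z)|\le C\epsilon^k. \tag{22}$$
The projector $Q_z$ is injective on the range of $\Pi(y)$. So $\Psi(y)=0$ if and only if $Q_z\Psi(y)=0$.

Consider the cylinder of points $z+u+w$, with $u$ tangent and $w$ normal at $z$, $|u|<\epsilon/5$ and $|w|\le\epsilon/5$. By (22), for each $u$ the map $w\mapsto w-Q_z\Psi(z+u+w)$ is a $C\epsilon$-contraction with values of size $O(\epsilon^2)$. By the contraction principle and the implicit function theorem, the zeros of $\Psi$ in the cylinder form a smooth graph $w=\hat g_z(u)$, with
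$$|\hat g_z(0)|\le C\epsilon^k,\qquad|D\hat g_z|\le C\epsilon,\qquad|D^2\hat g_z|\le C. \tag{23}$$

Now let $y\in\hat{\mathcal M}$ and $z=\pi(y)$. Then $|y-z|<\epsilon/2$, and (22) improves this to $|y-z|\le C\epsilon^2$. Hence $y=z+\hat g_z(0)$. So $\hat{\mathcal M}$ is a compact $d$-dimensional submanifold, and $\pi$ maps it bijectively onto $\mathcal M$. In particular it is connected, and $d_H(\mathcal M,\hat{\mathcal M})\le C\epsilon^k$.

### E.3 Reach and conclusion

Let $y,y'\in\hat{\mathcal M}$, with projections $z,z'$. If $|y-y'|\le\epsilon/10$, both points lie in the cylinder at $z$. Taylor's formula and (23) then give $|\hat Q_y(y'-y)|\le C|y'-y|^2$. If $|y-y'|>\epsilon/10$, then (23) and (G1) give
$$|\hat Q_y(y'-y)|\le|Q_z(z'-z)|+C\epsilon^2+C\epsilon|y'-y|\le C|y'-y|^2 .$$
By the converse in (G1), the reach of $\hat{\mathcal M}$ is at least $c$.

By (22), $D\Psi=Q_z+O(\epsilon)$, so $\hat\Gamma$ is smooth on $\Omega$. At $y\in\hat{\mathcal M}$, the kernel of $D\Psi$ contains $T_y\hat{\mathcal M}$ and has dimension at most $d$. Thus $\hat\Gamma(y)=\hat P_y$, and the SDE in Algorithm 1 is (2) on $\hat{\mathcal M}$. Its starting point is within $C\epsilon^k$ of $x$. Theorem 2 now gives both estimates. ∎

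## F Proof of Theorem 4

**Proof Outline.** The upper bound follows from Theorem 3 and a covering estimate. For the lower bound, we place bumps with random signs on a flat region. The data say nothing about the signs of the unsampled bumps, and the diffusion visits one of these with probability bounded below.

### F.1 Upper bound

For $\mu\in\mathcal P_k$ we have $\operatorname{vol}\mathcal M\le1/f_{\min}$. By (G2), for small $t$ the manifold has a $t/2$-net with at most $Ct^{-d}$ points. As $\mathcal M$ is connected, its diameter is bounded by a constant $D_0$. A union bound over the net gives
$$\mathbb P\big(d_H(X_N,\mathcal M)>t\big)\le Ct^{-d}e^{-cNt^d}.$$
For $t=a\epsilon$ and large $K$, this is at most $CN^{-k/d}$.

Project the paths of Algorithm 1 onto the closed ball of radius $D_0$ about $0$. This does not increase the loss. If the algorithm is undefined, output the constant path $0$. The loss is then always at most $2D_0$. By Theorem 3 it is at most $C\epsilon^k$ outside the event above, which proves the upper bound.

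### F.2 A family of manifolds

Let $\mathcal M_0\subset\mathbb R^{d+1}\subset\mathbb R^n$ be the smooth boundary of a convex body, chosen to contain $[-4,4]^d\times\{0\}$. Fix a smooth $\omega:\mathbb R^d\to[0,1]$ that is supported in $(-\frac12,\frac12)^d$ and equals $1$ on $[-\frac13,\frac13]^d$. In this appendix, $r=(c_1\log N/N)^{1/d}$ for a small constant $c_1$.

For a shift $\alpha\in\{0,\frac12\}^d$, consider the cubes $r(j+\alpha+[-\frac12,\frac12]^d)$, $j\in\mathbb Z^d$, that lie in $[-3,3]^d\setminus\{0\}$. The *core* of a cube is the concentric closed cube of side $r/2$, and its *plateau* is the one of side $2r/3$. Given signs $\vartheta=(\vartheta_j)$, define $\mathcal M_\vartheta$ by replacing the flat part of $\mathcal M_0$ with the graph of
$$u\mapsto r^k\sum_j\vartheta_j\,\omega(u/r-j-\alpha).$$
This function has bounded $C^k$ norm and $C^1$ norm $O(r)$. By (G1) and the inverse function theorem, the uniform laws on all the $\mathcal M_\vartheta$ belong to $\mathcal P_k$, for parameters as in the theorem and large $N$.

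### F.3 The diffusion visits many bumps

With probability $c_0>0$, the diffusion on $\mathcal M_0$ leaves $[-2,2]^d\times\{0\}$ before time $T$. In that case it visits flat points of sup-norm $1,1+2r,1+4r,\dots$, up to $2$. There are at least $1/(2r)$ such points, and no two lie in the same cube. Each lies in a core for one of the $2^d$ shifts.

We can therefore fix $\alpha$ so that, with probability at least $2^{-d}c_0$, the path meets at least $J:=2^{-d-1}/r$ cores of that shift. By Theorem 2, the diffusion $Y^\vartheta$ on $\mathcal M_\vartheta$ can be coupled to this path with $\|\cdot\|_p$ error $Cr^k$. By Markov's inequality, the two paths stay within $r/12$ with probability at least $1-Cr^{k-1}$. So for large $N$ and every $\vartheta$,
$$\Pr\big(Y^\vartheta\text{ passes over at least }J\text{ plateaus}\big)\ge2^{-d-1}c_0. \tag{24}$$

### F.4 Unsampled bumps

Let $\mathcal M_+$ be the manifold with all signs positive. Reflecting the bumps with $\vartheta_j=-1$ defines an isometry $\Phi_\vartheta:\mathcal M_+\to\mathcal M_\vartheta$. Draw $y_1,\dots,y_N$ i.i.d. and uniform on $\mathcal M_+$, and independently draw uniform signs $\vartheta$. Given $\vartheta$, the points $x_i=\Phi_\vartheta(y_i)$ are a uniform sample of $\mathcal M_\vartheta$.

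Let $\mathcal I$ be the set of cubes whose part of the graph contains no $y_i$. Let $\vartheta'$ be $\vartheta$ with the signs in $\mathcal I$ reversed. Then $((y_i),\vartheta')$ has the same law as $((y_i),\vartheta)$, and it produces the same data. By the triangle inequality, every estimator satisfies
$$2\sup_{\mu\in\mathcal P_k}\mathbb E\,\mathcal W_p(\hat{\mathbf P},\mathbf P_0^{\mathcal M})\ge\mathbb E\,\mathcal W_p\big(\mathbf P_0^{\mathcal M_\vartheta},\mathbf P_0^{\mathcal M_{\vartheta'}}\big)\ge\mathbb E\,\mathrm E\sup_{t\le T}\operatorname{dist}(Y_t^\vartheta,\mathcal M_{\vartheta'}). \tag{25}$$

A point of $\mathcal M_\vartheta$ over a plateau in $\mathcal I$ has height $\pm r^k$. All points of $\mathcal M_{\vartheta'}$ within $r/6$ of it lie over the same cube, so their height is zero or of the opposite sign. Its distance to $\mathcal M_{\vartheta'}$ is therefore at least $r^k$.

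It remains to show that a visited plateau is likely to belong to $\mathcal I$. Each cube carries the same mass $q\le Cr^d$. For small $c_1$, it lies in $\mathcal I$ with probability $(1-q)^N\ge N^{-1/(2d)}$. These events are pairwise negatively correlated, because $1-2q\le(1-q)^2$. By Chebyshev's inequality, a given family of at least $J$ cubes misses $\mathcal I$ with probability at most $N^{1/(2d)}/J$, which tends to zero.

Finally, $\mathcal I$ is independent of $(\vartheta,Y^\vartheta)$. By (24), the right side of (25) is at least $2^{-d-2}c_0r^k$ for large $N$. This proves the lower bound. ∎
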